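# Heat and subdiffusion equations with a time-fractional load of arbitrary order: a solvability criterion and the number of solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LOADED HEAT EQUATION, SUBDIFFUSION, RIEMANN–LIOUVILLE DERIVATIVE, SINGULAR VOLTERRA EQUATION, INDEX.

**Object.** We study the Volterra equation of the first boundary value problem for the heat equation with the load $\lambda D_t^\beta u|_{x=\gamma(t)}$. Here $\beta\ge0$ is arbitrary, and $\gamma$ is continuous, positive and nondecreasing on $(0,T]$. Solutions are bounded and continuous on $(0,T]$. For $\beta>1$ the right-hand sides carry an explicit weight. We exclude $\lambda=0$, and also $\lambda=-1$ when $\beta=1$.

**Methods.** We use a comparison principle, barriers, and approximation in operator norm by Wiener–Hopf operators.

**Main results.**

- For $\beta\ge1$, unique solvability holds for all $\lambda$ if and only if $\int_{t_1}^{t_2}t^{\beta-3/2}\gamma(t)^{-1}dt=o(\ln(t_2/t_1))$ uniformly as $t_2/t_1\to\infty$. For $\beta<1$ it always holds.
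- For $\gamma(t)\sim ct^\omega$, unique solvability is decided for every $\beta,\omega,c,\lambda$. The dimension of the null space is found for all $\lambda$ outside an explicit curve.
- Both results are also proved for subdiffusion equations, and for a spatial Caputo load of order $1\le\beta\le2$.

**Novelty.** The conditions are necessary as well as sufficient, and they cover time loads of higher order than the differential part.

## INTRODUCTION

Loaded equations contain traces of the unknown function on manifolds of lower dimension. When the trace involves high derivatives and the load line starts at the corner of the domain, the load can destroy uniqueness.

The report [1] considers the heat equation loaded on a curve $\gamma(t)\sim t^\omega$. Its Theorem 2.1 gives sufficient conditions for unique solvability of the associated Volterra equation when the load is a Riemann–Liouville time derivative of order $\beta\le1$. Its Theorem 3.1 does the same for a spatial Caputo derivative of order $1\le\beta\le2$. Nonuniqueness in the other cases is asserted in remarks without proof, and loads of higher order are named as a subject for further study.

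Loads of the same order as the differential part were studied by Dzhenaliev, Ramazanov and their coauthors [2, 3]. They proved the Noether property and found that the index depends on $\lambda$. The idea of comparing the equation with a convolution equation is taken from these works. The report [1] also describes earlier work on the line $x=t$, where a nonempty spectrum occurs for special fractional orders. Other Caputo loads appear in [4, 5].

The closest later work is that of Pskhu, Ramazanov and Kosmakova [6] on the loaded fractional diffusion equation. According to its abstract, it gives sufficient conditions for unique solvability and an example of nonuniqueness. We therefore claim no novelty for loads of lower order, for sufficiency on power curves, or for the index when the two orders coincide. These cases are included to make the classification complete. Our contributions are the criterion for arbitrary monotone curves (Theorem 2.1) and the exact solvability set and count of solutions for all higher orders (Theorem 2.2).

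For the heat equation with $\beta>1$, $\lambda\ne0$ and $\gamma(t)\sim ct^\omega$, the result in the classes of Section 2.2 is as follows.

| Curve | Unique solvability holds exactly when |
|---|---|
| $\omega<\beta-\frac12$ | $\lambda$ is arbitrary |
| $\omega=\beta-\frac12$ | $\Gamma(p+\frac12)+c\lambda\Gamma(p+\beta)\ne0$ for $\operatorname{Re}p\ge0$ |
| $\omega>\beta-\frac12$ | $\lvert\arg\lambda\rvert<\pi(5-2\beta)/4$ |

Section 1 collects the tools. Section 2 treats the time load and Section 3 the spatial load.

## MAIN PART

## 1 Auxiliary facts on fractional integrals and Volterra operators

Throughout, $0<\nu\le\frac12$, $T<\infty$, and $\gamma$ is continuous, positive and nondecreasing on $(0,T]$. The heat equation corresponds to $\nu=\frac12$.

Let $X_\delta$ be the space of bounded continuous complex functions on $(0,\delta]$ with the supremum norm, and let $X=X_T$. For a positive weight $\rho$, the space $\rho X$ has the norm $\|g/\rho\|$. For Volterra operators, $A\simeq B$ means that $\|A-B\|_{X_\delta\to X_\delta}\to0$ as $\delta\to0$.

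We write $I^d$ for convolution with $t^{d-1}/\Gamma(d)$, with $I^0=1$. If $u=I^dv$, then $v$ is the Riemann–Liouville derivative $D^du$.

**Definition 1.** Let $h_x(s)=x^{-1/\nu}h_1(x^{-1/\nu}s)$ be the probability density on $(0,\infty)$ with Laplace transform $e^{-xp^\nu}$. Put
$$P_x\varphi(t)=\int_0^th_x(t-\tau)\varphi(\tau)\,d\tau,\qquad P\varphi(t)=(P_x\varphi)(t)\big|_{x=\gamma(t)},\qquad q=1-P1 .$$

For $\nu=\frac12$ we have $h_x(s)=xe^{-x^2/4s}/(2\sqrt\pi s^{3/2})$ and $q=\operatorname{erf}(\gamma/2\sqrt t)$.

The density $h_1$ is continuous and positive, $h_1(0+)=0$, and $s^{1+\nu}h_1(s)$ has a finite positive limit at infinity [7]. Hence
$$h_x(s)\le C\min(x^{-1/\nu},xs^{-1-\nu}),\qquad h_x(s)\ge c_Lxs^{-1-\nu}\ \text{ if }x\le Ls^\nu. \tag{1.1}$$
Consequently $q\asymp\min(1,\gamma t^{-\nu})$, and $P$ maps bounded measurable functions into $X$. The Laplace transform gives
$$(1-P_x)I^\nu=\int_0^xP_y\,dy. \tag{1.2}$$
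Comparing kernels in (1.2), we obtain $P_xt^{\nu-1}\le t^{\nu-1}$. Put $\kappa=(1-\nu)/2$.

**Lemma 1.1.** Let $V\ge0$ be continuous on $(0,T]$.

(a) A real $\varphi\in X$ with $(V+1-P)\varphi\ge0$ is nonnegative. For $g\in(V+q)X$, the equation $(V+1-P)\varphi=g$ has exactly one solution in $X$, and $\|\varphi\|\le\|g/(V+q)\|$. If $V=0$, then also
$$t^\kappa|\varphi(t)|\le2\sup_{s\le t}s^\kappa|g(s)|/q(s). \tag{1.3}$$

(b) Let $0<d<t_0\le T$ and $\Delta=[t_0-d,t_0]$. Let $\varphi$ be real, bounded, measurable, nonnegative to the left of $\Delta$, and continuous on $\Delta$. If $(V+1-P)\varphi\ge0$ on $\Delta$, then $\varphi\ge0$ on $\Delta$.

(c) The function $\psi_\Delta(t)=(t-t_0+d)_+/d$ satisfies $(1-P)\psi_\Delta\le C_0\gamma(t)d^{-\nu}$ on $\Delta$, where $C_0=C_0(\nu)$. If $0\le\varphi\in X$, $A\ge0$ and $(1-P)\varphi\ge A\gamma(t)d^{-\nu}$ on $\Delta$, then $\varphi\ge A\psi_\Delta/C_0$ on $\Delta$.

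*Proof.* (a) Let $e=t^{-\kappa}$. The Cauchy–Schwarz inequality gives
$$Pe\le(P1)^{1/2}(Pe^2)^{1/2}\le(1-q/2)e .$$
The quotient $\varphi/e$ tends to zero at $t=0$. If it takes negative values, it attains a minimum $-m<0$. At that point $(V+1-P)\varphi\le-m(e-Pe)<0$, a contradiction. This proves positivity and uniqueness.

Put $P_V=(1+V)^{-1}P$. Since $(V+q)/(1+V)=1-P_V1$, the series $\sum_{k\ge0}P_V^k[g/(1+V)]$ has a telescoping majorant bounded by $\|g/(V+q)\|$. Its sum solves the equation and is therefore continuous. For $V=0$, the same argument on $(0,t]$, with $qe\le2(e-Pe)$, gives (1.3).

(b) At a negative minimum $-m$ on $\Delta$ we would have $(V+1-P)\varphi\le-m(V+q)<0$.

(c) By (1.1),
$$(1-P)\psi_\Delta(t)\le\int_0^\infty h_{\gamma(t)}(s)\min(1,s/d)\,ds\le C_0\gamma(t)d^{-\nu}.$$
Now apply (b) to $\varphi-A\psi_\Delta/C_0$. ∎

**Definition 2.** The Wiener algebra $W$ consists of the functions $a(p)=a(\infty)+\int_0^\infty e^{-ps}k_a(s)\,ds$, $\operatorname{Re}p\ge0$, with $k_a\in L^1$. Its norm is $|a(\infty)|+\|k_a\|_1$. For $r>0$, we denote by $a(rD)$ the convolution operator with Laplace symbol $a(rp)$.

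The norm of $W$ is invariant under dilations of $p$. By the Wiener–Gelfand theorem [8], finitely many elements of $W$ with no common zero in $\{\operatorname{Re}p\ge0\}\cup\{\infty\}$ generate the unit ideal.

Let $l>0$ be continuous, and suppose that $y(t)=\int_t^Tds/l(s)\to\infty$ as $t\to0$. Put
$$\operatorname{Op}_l(a)\varphi(t)=a(\infty)\varphi(t)+\int_0^tk_a\big(y(\tau)-y(t)\big)\varphi(\tau)\frac{d\tau}{l(\tau)} .$$
In the variable $y$ this is $\Phi\mapsto a(\infty)\Phi+\int_0^\infty k_a(s)\Phi(y+s)\,ds$. Thus $\operatorname{Op}_l$ is an algebra homomorphism. For $l(t)=t$ we obtain the Mellin convolutions, or cordial operators [9], and $\operatorname{Op}_t(a)t^p=a(p)t^p$.

The next lemma is a form of Krein's index theorem [10].

**Lemma 1.2.** Let $a\in W$ have no zeros on $i\mathbb R\cup\{\infty\}$, and let it have $N$ zeros in $\operatorname{Re}p>0$, counted with multiplicity. If $A\simeq\operatorname{Op}_l(a)$, then for small $\delta$ the operator $A$ maps $X_\delta$ onto itself and has an $N$-dimensional null space.

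*Proof.* Write $a=a_0\prod_{j=1}^N\frac{p-p_j}{p+1}$ with $a_0$ invertible in $W$. The substitution $U(y)=\int_0^\infty e^{-s}\Phi(y+s)\,ds$, $\Phi=U-U'$, turns the $j$-th factor into $U\mapsto-U'-p_jU$. Each such factor is therefore onto and has a one-dimensional null space. Changing $\delta$ only translates the half-line in $y$. Finally, surjectivity and the index are preserved by perturbations of small norm. ∎

Let $W_0$ be the class of functions $a$ that, for some $\varepsilon\in(0,1)$, are bounded and holomorphic in $|\arg p|<\pi/2+\varepsilon$ and satisfy
$$a=a(0)+O(|p|^\varepsilon)\quad(p\to0),\qquad a=a(\infty)+O(|p|^{-\varepsilon})\quad(p\to\infty).$$
Invert the Laplace transform along the rays $\arg p=\pm(\pi+\varepsilon)/2$, subtracting either $a(0)$ or $a(\infty)$. This shows that $W_0\subset W$, that $k_a$ is continuous for $s>0$, and that
$$|k_a(s)|\le C\min(s^{\varepsilon-1},s^{-1-\varepsilon}). \tag{1.4}$$
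For $a\in W_0$, let $a^L$ and $a^R$ be $a(\infty)$ plus the Volterra operator with kernel $r^{-1}k_a((t-\tau)/r)$, where $r=l(t)$ and $r=l(\tau)$ respectively.

**Lemma 1.3.** Let $l$ be nondecreasing, $l(t)=o(t)$, and $l(t-sl(t))/l(t)\to1$ as $t\to0$ for every $s>0$. Then, for $a\in W_0$ and $d\ge0$,
$$l^{-d}a^Ll^d\simeq l^{-d}a^Rl^d\simeq\operatorname{Op}_l(a).$$

*Proof.* Substitute $\tau=t-sl(t)$ and put $r=l(\tau)/l(t)\le1$. The three kernels, extended by zero to all $s>0$, become
$$r^dk_a(s),\qquad r^{d-1}k_a(s/r),\qquad r^{-1}k_a\big(y(\tau)-y(t)\big).$$
All three tend pointwise to $k_a(s)$ as $t\to0$. For small $t$ and $s\le1$ we have $r\ge\frac12$, so the first two are dominated by a multiple of the right side of (1.4). The third has the same $L^1$ norm as $k_a$. Hence all three converge to $k_a$ in $L^1$. ∎

## 2 The problem with a Riemann–Liouville load of arbitrary order in time

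### 2.1 Statement of the problem

In $Q=(0,\infty)\times(0,T]$ consider
$$D_t^{2\nu}u-u_{xx}+\lambda\,D_t^\beta u\big|_{x=\gamma(t)}=f,\qquad u(x,0)=u(0,t)=0, \tag{2.1}$$
where $\beta\ge0$ and $\lambda\in\mathbb C$.

A solution is a bounded continuous function on $\overline Q$ of the form $u=I_t^\beta v$, with $v$ bounded and continuous in $Q$. The equation is understood in distributions, with $D_t^{2\nu}=\partial_tI^{1-2\nu}$. We assume that the problem with $\lambda=0$ has such a solution $u_0=I^\beta v_0$. Put
$$g(t)=v_0(\gamma(t),t),\qquad \sigma=\beta-2\nu,\qquad \alpha=\beta-\nu .$$

### 2.2 Reduction to a Volterra integral equation

**Lemma 2.1.** The solutions of (2.1) correspond bijectively to the solutions in $X$ of
$$\mu+\lambda(1-P)I^{-\sigma}\mu=g\qquad\text{if }\sigma<0, \tag{2.2}$$
$$I^\sigma\varphi+\lambda(1-P)\varphi=g\qquad\text{if }\sigma\ge0. \tag{2.3}$$
The correspondence is $u=u_0-\lambda(1-P_x)I^{2\nu}\mu$, with $\mu=I^\sigma\varphi$ in the second case.

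*Proof.* For $\mu\in X$, the function $U=(1-P_x)I^{2\nu}\mu$ vanishes on both axes. It satisfies $U_{xx}=-P_x\mu$ and $D_t^{2\nu}U-U_{xx}=\mu$.

The unloaded homogeneous problem has no bounded continuous solution $z\ne0$. To see this, take $z$ real, extend it by zero to $t<0$, and mollify it in $t$ with a kernel supported in $t>0$. The operator $\partial_t^{2\nu}-\partial_x^2$, with the Caputo derivative, sends
$$z-\varepsilon\big(x^2+3t^{2\nu}/\Gamma(1+2\nu)\big)$$
to $-\varepsilon$. The Caputo derivative is nonnegative at a maximum point with $t>0$ [11], so this function has no positive maximum. Letting $\varepsilon\to0$ gives $z\le0$, and likewise $-z\le0$.

Thus $u=u_0-\lambda U$, where $\mu(t)=v(\gamma(t),t)$. If $\sigma<0$, applying $D_t^\beta$ and setting $x=\gamma(t)$ gives (2.2).

Let $\sigma\ge0$. We take $\lambda\neq0$ here; the unloaded value $\lambda=0$ is excluded in (2.3) throughout. Then $(1-P_1)\mu\in I^\sigma X$. Since $\|P_1\|<1$ and $P_1$ commutes with $I^\sigma$, we have $\mu=I^\sigma\varphi$ with $\varphi\in X$. Hence $v=v_0-\lambda(1-P_x)\varphi$, which gives (2.3). The converse follows by substitution. ∎

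For $\nu=\frac12$ and $\beta\le1$, this is the integral equation of Section 2 of [1], whose kernel is written there through the Tricomi function.

If $\sigma=0$ and $\lambda=-1$, then (2.3) reads $P\varphi=g$. This cannot be solved for all $g$, because $P:X\to C[T/2,T]$ is compact. We call $\lambda$ **admissible** if $\lambda\ne0$ and, when $\sigma=0$, also $\lambda\ne-1$.

For admissible $\lambda$, equation (2.3) is a weakly singular equation of the second kind on every $[\delta,T]$. Hence *each solution on $(0,\delta]$ extends uniquely to $(0,T]$*.

For $\sigma\ge0$ put
$$w=t^\alpha/\gamma,\qquad \ell=\gamma^{1/\alpha},\qquad \rho=q+\min(t,\ell)^\sigma .$$
We call (2.3) **uniquely solvable** if it has exactly one solution in $X$ for every $g\in\rho X$.

For $\sigma=0$ we have $\rho X=X$. For $\sigma>0$, the estimate of $q$ gives
$$t^\sigma/q\le C(w+t^\sigma);\qquad \rho\asymp q\ \text{ if }w\text{ is bounded};\qquad \rho\asymp\ell^\sigma\ \text{ if }\ell=o(t). \tag{2.4}$$

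**Remark 2.1.** Some weight is unavoidable when $\sigma>0$. If $\gamma=o(t^\nu)$, Lemma 1.1(c) shows that $g=1$ admits no bounded solution.

Regular sources satisfy the weight condition. For example, let $\nu=\frac12$ and $f=I^\beta f_1$ with $f_1$ bounded and continuous. Then
$$|g(t)|\le\|f_1\|\int_0^t\operatorname{erf}\frac{\gamma(t)}{2\sqrt s}\,ds\le2t\,q(t)\|f_1\|.$$

Conversely, every $g\in\rho X$ comes from some $f\in C(Q)$. It suffices to take $v_0=g(t)\chi(x/\gamma(t))$ with $\chi\in C_c^\infty(0,\infty)$ and $\chi(1)=1$.

### 2.3 Limiting forms of the equation near the initial point

For $\sigma\geq 0$ we single out two types of curves.

- **(A)** $\gamma(t)\sim ct^\alpha$ as $t\to0$, with $c>0$.
- **(B)** $\gamma(t)=o(t^\alpha)$, and $\gamma(t')/\gamma(t)\to1$ whenever $t\to0$ and $t'/t\to1$.

Type (B) includes every curve $\gamma\sim ct^\omega$ with $\omega>\alpha$.

In this subsection $\sigma>0$. If $w$ is bounded, then $R=(1-P)^{-1}I^\sigma$ is bounded on $X$, by (2.4) and Lemma 1.1.

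**Lemma 2.2.** In case (A), $R\simeq\operatorname{Op}_t(a)$, where $a(p)=\dfrac{\Gamma(p+1-\nu)}{c\,\Gamma(p+1+\sigma)}$.

*Proof.* The operator $R_0=c^{-1}I^\nu t^{-\alpha}I^\sigma$ is the product of $c^{-1}I^\nu t^{-\nu}$ and $t^{-\sigma}I^\sigma$. Both are Mellin convolutions with integrable kernels. Applying $R_0$ to $t^p$ shows that $R_0=\operatorname{Op}_t(a)$.

Let $\|\varphi\|\le1$ and $\psi=c^{-1}t^{-\alpha}I^\sigma\varphi$. Then $|\psi|\le Ct^{-\nu}$. By continuity of translations in $L^1$, we have $t^\nu|\psi(rt)-\psi(t)|\to0$ as $r\to1$, uniformly in $t$ and $\varphi$.

For $x\le\gamma(t)$ put $\xi=xt^{-\nu}$, so that $\xi\le Ct^\sigma$. By (1.1),
$$P_x\psi(t)=\int_0^1h_\xi(1-r)\psi(rt)\,dr=\psi(t)+o(t^{-\nu}),$$
uniformly in $x$ and $\varphi$. Now (1.2) gives
$$(1-P)R_0\varphi=\gamma\psi+o(\gamma t^{-\nu})=I^\sigma\varphi+o(q).$$
Lemma 1.1(a) on $(0,\delta]$ yields $R\simeq R_0$. ∎

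In case (B), Lemma 1.3 applies with $l=\ell$, and we write $\operatorname{Op}=\operatorname{Op}_\ell$. Put
$$M=\ell^{-\sigma}I^\sigma,\qquad Y_\delta=\{\varphi\in X_\delta:M\varphi\in X_\delta\},\qquad J=(\ell^\sigma+1-P)^{-1}\ell^\sigma .$$
The space $Y_\delta$ is a Banach space with the norm $\|\varphi\|+\|M\varphi\|$. By Lemma 1.1, $\|J\|\le1$.

**Lemma 2.3.** In case (B), every solution $\varphi\in X_\delta$ of (2.3) with $g\in\rho X$ belongs to $Y_\delta$.

*Proof.* Fix a small $t_0$, and put $\ell_0=\ell(t_0)$ and $\Delta_0=[t_0-\ell_0,t_0]$. Let $n>\sigma$ be an integer. The constants below do not depend on $t_0$.

Split the integral $I^\sigma\varphi$ at $\tau=t_0-2\ell_0$. On $\Delta_0$, the near part is $O(\ell_0^\sigma)$, and the $n$-th derivative of the far part is $O(\ell_0^{\sigma-n})$. By Taylor's formula and (2.3), there is a polynomial $\Pi$ of degree less than $n$ such that
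$$I^\sigma\varphi=-\lambda\Pi+O(\ell_0^\sigma),\qquad(1-P)\varphi=\Pi+O(\ell_0^\sigma)\qquad\text{on }\Delta_0 .$$

Let $H=\max_{\Delta_0}|\Pi|$. By Markov's inequality for polynomials, there are a number $\zeta$ with $|\zeta|=1$ and an interval $\Delta\subset\Delta_0$ of length $d=c_n\ell_0$ on which $\operatorname{Re}\zeta\Pi\ge H/2$. On $\Delta$ we then have $\gamma d^{-\nu}\le C\ell_0^\sigma$ and
$$(1-P)\big(\|\varphi\|+\operatorname{Re}\zeta\varphi\big)\ge H/2-C\ell_0^\sigma .$$
The function in parentheses lies between $0$ and $2\|\varphi\|$. Lemma 1.1(c) therefore gives $H\le C\ell_0^\sigma$. Hence $|M\varphi(t_0)|\le C$. ∎

**Lemma 2.4.** In case (B), let $b_0=p^\sigma(1+p)^{-\sigma}$, $b_1=(1+p)^{-\sigma}$ and $B=b_0^R$. Then $B\simeq\operatorname{Op}(b_0)$ and $MB\simeq\operatorname{Op}(b_1)$. For small $\delta$, the map $B:X_\delta\to Y_\delta$ is an isomorphism.

*Proof.* Both symbols lie in $W_0$, and $p^{-\sigma}b_0(rp)=r^\sigma b_1(rp)$. Use this identity with $r=\ell(\tau)$ and with $r=\ell(t)$. By Fubini's theorem,
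$$I^\sigma b_0^R=b_1^R\ell^\sigma,\qquad b_0^LI^\sigma=\ell^\sigma b_1^L .$$
Lemma 1.3 now gives the two asserted relations. It also gives
$$\|\operatorname{Op}(b_1)\varphi-\operatorname{Op}(b_0)M\varphi\|=o(1)\|\varphi\|_{Y_\delta}\qquad(\delta\to0). \tag{2.5}$$

The symbols $b_0,b_1$ have no common zero, so $a_0b_0+a_1b_1=1$ for some $a_0,a_1\in W$. Define $L=\operatorname{Op}(a_0)+\operatorname{Op}(a_1)M$, which maps $Y_\delta$ to $X_\delta$. Then $LB\simeq1$. By (2.5), up to errors $o(1)\|\varphi\|_{Y_\delta}$,
$$BL\varphi=\operatorname{Op}(a_0b_0)\varphi+\operatorname{Op}(a_1)\operatorname{Op}(b_0)M\varphi=\varphi,$$
$$MBL\varphi=\operatorname{Op}(a_0)\operatorname{Op}(b_1)\varphi+\operatorname{Op}(a_1b_1)M\varphi=M\varphi .$$
Thus $LB$ and $BL$ are both invertible for small $\delta$. ∎

**Lemma 2.5.** In case (B), $J\simeq\operatorname{Op}(j)$, where $j(p)=1/(1+p^\nu)$.

*Proof.* Fix $n\ge1$, and let $\|\varphi\|\le1$. For small $t_0$ put
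$$\ell_0=\ell(t_0),\qquad\Delta=[t_0-n\ell_0,t_0],\qquad z=\gamma(t_0)p^\nu .$$
Below, $o(1)$ refers to $t_0\to0$ and is uniform in $\varphi$ and in $t\in\Delta$.

Let $\Theta(z)=(1-e^{-z})^{-1}-z^{-1}$. The functions $j$ and $\Theta(p^\nu)$ belong to $W_0$. Also $z\,j(\ell_0p)=\ell_0^\sigma(1-j(\ell_0p))$.

Put $\Phi_0=j(\ell_0D)(\varphi1_\Delta)$. Let $\Phi$ be obtained from $\varphi1_\Delta$ by the convolution with symbol
$$\frac{z}{1-e^{-z}}\,j(\ell_0p)=j(\ell_0p)+\ell_0^\sigma\,\Theta(z)\big(1-j(\ell_0p)\big).$$
Then $\Phi$ vanishes to the left of $\Delta$, is continuous on $\Delta$, and satisfies $\Phi=\Phi_0+O(\ell_0^\sigma)$.

For $x=\xi\gamma(t_0)$, the function $(1-P_x)\Phi$ is obtained from $\ell_0^\sigma(\varphi1_\Delta-\Phi_0)$ by the convolution with symbol
$$\frac{1-e^{-\xi z}}{1-e^{-z}}=1+(e^{-z}-e^{-\xi z})\Theta(z)+\int_1^\xi e^{-yz}\,dy .$$
In $W$, this symbol differs from $1$ by at most $C\|h_1-h_\xi\|_1+|\xi-1|$. On $\Delta$ we have $\gamma(t)/\gamma(t_0)=1+o(1)$. Therefore
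$$(\ell^\sigma+1-P)\Phi=\ell^\sigma(\varphi+o(1))\qquad\text{on }\Delta .$$

The error $E=J\varphi-\Phi$ satisfies $|E|\le1$ to the left of $\Delta$. On $\Delta$ it satisfies $|(\ell^\sigma+1-P)E|\le\eta\ell^\sigma$ with $\eta=o(1)$. Consider the barrier
$$\overline E=1-\psi_\Delta+C_0n^{-\nu}+\eta .$$
Since $\gamma(t)(n\ell_0)^{-\nu}\le n^{-\nu}\ell(t)^\sigma$ on $\Delta$, Lemma 1.1(c) gives $(\ell^\sigma+1-P)\overline E\ge\eta\ell^\sigma$ there. Apply Lemma 1.1(b) to $\overline E-\operatorname{Re}\zeta E$ for each $|\zeta|=1$. This gives $|E(t_0)|\le C_0n^{-\nu}+\eta$. Hence
$$|J\varphi(t_0)-j^L\varphi(t_0)|\le C_0n^{-\nu}+\int_n^\infty|k_j(s)|\,ds+o(1).$$
Let $t_0\to0$, then $n\to\infty$, and use Lemma 1.3. ∎

### 2.4 Dependence of solvability on the order of the derivative and on the load curve

**Theorem 2.1.** Let $\gamma$ be continuous, positive and nondecreasing on $(0,T]$.

(i) If $0\le\beta<2\nu$, then (2.2) has exactly one solution in $X$ for every $\lambda\in\mathbb C$ and $g\in X$. The same holds with $C[0,T]$ in place of $X$.

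(ii) If $\beta\ge2\nu$, then (2.3) is uniquely solvable for every admissible $\lambda$ if and only if
$$\lim_{L\to\infty}\ \sup_{0<t\le T}\ \frac1{\ln L}\int_{t/L}^t\frac{s^{\beta-\nu-1}}{\gamma(s)}\,ds=0. \tag{2.6}$$
If (2.6) fails, unique solvability fails for some admissible $\lambda<0$.

*Proof.* (i) In the norm $\sup e^{-kt}|\mu(t)|$, the operator $(1-P)I^{-\sigma}$ has norm at most $2k^\sigma$. This tends to zero as $k\to\infty$. Moreover, all functions in its range tend to zero at $t=0$. The Neumann series gives both assertions.

(ii) **Sufficiency.** Put $\tilde w=w$ if $\sigma=0$, and $\tilde w=w+t^\sigma$ if $\sigma>0$. Monotonicity of $\gamma$ and (2.6) give, for all $\theta\in(0,1)$ and $\eta>0$,
$$\theta^\alpha\ln\frac1\theta\;\tilde w(t)\le\int_{\theta t}^t\tilde w\,\frac{ds}s,\qquad\int_{t'}^t\tilde w\,\frac{ds}s\le C_\eta+\eta\ln\frac t{t'}\quad(t'<t). \tag{2.7}$$
In particular, $\tilde w$ is bounded.

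Equation (2.3) therefore takes the form $\varphi-zR\varphi=G$ with $G\in X$. Here $R=(1-P)^{-1}I^\sigma$ and $z=-1/\lambda$ if $\sigma>0$, while $R=P$ and $z=\lambda/(1+\lambda)$ if $\sigma=0$. We show that $1-zR$ is invertible for all $z\in\mathbb C$.

Let $m(t)=\sup_{s\le t}s^\kappa|\varphi(s)|$ and $m(0)=0$. Then
$$t^\kappa|R\varphi(t)|\le\sup_{s\le t}\ \tilde w(s)\int_0^1k(r)\,m(rs)\,dr \tag{2.8}$$
with $k\in L^1(0,1)$. For $\sigma>0$ this follows from (1.3) and (2.4), with $k=C(1-r)^{\sigma-1}r^{-\kappa}$. For $\sigma=0$ it holds with $k=Cr^{-\kappa}$, because $t\,h_{\gamma(t)}\le Cw^{1/\nu}\le C'w$.

Fix $z_0>0$ and let $|z|\le z_0$. Choose $\varepsilon>0$ and $\theta\in(0,1)$ so that
$$z_0\varepsilon\|k\|_1\le\tfrac12,\qquad z_0\|\tilde w\|\int_\theta^1k\,dr\le\tfrac12 .$$
Let $t^*$ be the largest $s\le t$ with $\tilde w(s)\ge\varepsilon$, and let $t^*=0$ if there is none. In (2.8), treat separately the points where $\tilde w(s)<\varepsilon$. At the other points, split the integral at $r=\theta$. This gives, with a constant $K\ge1$,
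$$m(t)\le K\,m(\theta t^*)+2t^\kappa\|G\|. \tag{2.9}$$

Put $t_0=t$ and $t_{i+1}=\theta t_i^*$. If $t_n>0$, the intervals $[t_{i+1},t_i^*]$, $i<n$, do not overlap. So (2.7) gives
$$n\,\varepsilon\theta^\alpha\ln(1/\theta)\le C_\eta+\eta\ln(t/t_n).$$
Taking $\eta$ small, we obtain $t_n^\kappa\le C(2K)^{-n}t^\kappa$. Iterating (2.9) gives
$$m(t)\le K^nt_n^\kappa\|\varphi\|+2\|G\|\sum_{i<n}K^it_i^\kappa .$$
As $n\to\infty$, this yields $m(t)\le Ct^\kappa\|G\|$. Thus $\|\varphi\|\le C\|(1-zR)\varphi\|$ uniformly for $|z|\le z_0$. The method of continuity shows that $1-zR$ is invertible.

**Necessity.** Assume unique solvability for all admissible $\lambda<0$, and fix $z>0$. If $\sigma>0$, take $\lambda=-1/z$ and $S=I^\sigma$. If $\sigma=0$, take $\lambda=-1-1/z$ and $S=P$. In both cases (2.3) becomes
$$(1-P-zS)\varphi=-zg .$$
By the closed graph theorem, the solution operator $\rho X\to X$ is bounded.

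Take the right-hand sides $\rho\chi_n$, where the continuous cutoffs $\chi_n\ge0$ vanish near $0$ and increase to $1$. The corresponding solutions are given by successive approximations. They are therefore nonnegative and increasing in $n$, and they are uniformly bounded. Their limit $\varphi=\varphi_z$ satisfies
$$(1-P)\varphi=zS\varphi+\rho. \tag{2.10}$$
It follows that $\varphi\in X$. Since $\rho\ge q$, Lemma 1.1(a) gives $\varphi\ge1$.

For $b\le T$ and $t\in[b/2,b]$, the right side of (2.10) is at least
$$c_zb^\sigma\ge c_z\,w(b)\,\gamma(t)\,b^{-\nu}.$$
Lemma 1.1(c) gives $w(b)\le C_z\varphi(b)$. Hence $w$ is bounded.

Now suppose that $w(b)\ge\varepsilon$. For $t\in[b/2,b]$ and $\tau\le b/4$, the kernel of $S$ is at least $c'_\varepsilon\gamma(t)b^{-1-\nu}$. For $\sigma>0$ this holds because $b^{\sigma-1}\ge\varepsilon\gamma(t)b^{-1-\nu}$. For $\sigma=0$ it is the lower bound in (1.1).

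Put $\underline m(b)=\min_{[3b/4,b]}\varphi$. From (2.10) and Lemma 1.1(c),
$$\underline m(b)\ge c_\varepsilon z\,\frac{b'}b\,\underline m(b')\qquad\text{for }b'\le b/4, \tag{2.11}$$
where $c_\varepsilon>0$ does not depend on $z$.

In $[t/L,t]\cap\{w\ge\varepsilon\}$ choose a maximal family $b_1<\dots<b_n$ with $b_{i+1}\ge4b_i$. Iterating (2.11) from $b_1/4$ gives $(c_\varepsilon z)^n\le4L\|\varphi_z\|$. By maximality, the intervals $(b_i/4,4b_i)$ cover this set. Hence, when $c_\varepsilon z>1$,
$$\int_{t/L}^tw\,\frac{ds}s\le\varepsilon\ln L+\|w\|\ln16\cdot\frac{\ln(4L\|\varphi_z\|)}{\ln(c_\varepsilon z)} .$$
Divide by $\ln L$ and take the supremum over $t$. Letting $L\to\infty$, then $z\to\infty$, then $\varepsilon\to0$, we obtain (2.6). ∎

**Remark 2.2.** Condition (2.6) holds whenever $\gamma(t)/t^\alpha\to\infty$, however slowly. For $\gamma\sim ct^\omega$ it means $\omega<\beta-\nu$.

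It also allows $\gamma$ to touch the critical curve infinitely often. Take $t_n=Te^{-n^2}$ and $\gamma(t)=\inf_n\max(t_n,t^2/t_n)^\alpha$. Then $\gamma(t_n)=t_n^\alpha$, while the integral in (2.6) is $O(\sqrt{\ln L})$.

If $\sigma=0$ and $w(0+)=0$, then $P\varphi(0+)=0$ for every $\varphi\in X$. In this case unique solvability also holds in $C[0,T]$.

For curves of types (A) and (B), condition (2.6) fails. To describe what happens for each $\lambda$, define $F(p)$ on $\operatorname{Re}p\ge0$ by the following table.

| | $\sigma=0$ | $\sigma>0$ |
|---|---|---|
| (A) | $1-\int_0^1h_c(1-r)\,r^p\,dr$ | $c\,\Gamma(p+1+\sigma)/\Gamma(p+1-\nu)$ |
| (B) | $1-e^{-p^\nu}$ | $p^\alpha$ |

**Theorem 2.2.** Let $\beta\ge2\nu$, let $\gamma$ be of type (A) or (B), and let $\lambda$ be admissible.

(i) Suppose that $1+\lambda F$ has no zeros on the imaginary axis. Then (2.3) is solvable in $X$ for every $g\in\rho X$. The homogeneous equation has exactly $N(\lambda)$ linearly independent solutions, where $N(\lambda)<\infty$ is the number of zeros of $1+\lambda F$ in $\operatorname{Re}p>0$, counted with multiplicity.

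(ii) Equation (2.3) is uniquely solvable if and only if $1+\lambda F(p)\ne0$ for all $p$ with $\operatorname{Re}p\ge0$.

*Proof.* (i) Solutions extend uniquely, so it suffices to work on a small interval $(0,\delta]$. In each of the four cases we bring the equation to the form required by Lemma 1.2.

*Case $\sigma=0$, (A).* We have $P\varphi(t)=\int_0^1h_\xi(1-r)\varphi(rt)\,dr$ with $\xi=\gamma(t)t^{-\nu}\to c$. Hence $1+\lambda(1-P)\simeq\operatorname{Op}_t(1+\lambda F)$. The symbol equals $1+\lambda\ne0$ at infinity.

*Case $\sigma=0$, (B).* Here $P=(e^{-p^\nu})^L$. By Lemma 1.3, $1+\lambda(1-P)\simeq\operatorname{Op}_\ell(1+\lambda F)$. The symbol again equals $1+\lambda$ at infinity.

*Case $\sigma>0$, (A).* The equation is $(\lambda+R)\varphi=(1-P)^{-1}g$. By Lemma 2.2, $\lambda+R\simeq\operatorname{Op}_t(\lambda+1/F)$. This symbol equals $\lambda$ at infinity and has the same zeros as $1+\lambda F$.

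*Case $\sigma>0$, (B).* By Lemma 2.3, all solutions lie in $Y_\delta$. On $Y_\delta$, rewrite (2.3) as
$$\lambda(\ell^\sigma+1-P)\varphi=\ell^\sigma(\lambda\varphi-M\varphi+\ell^{-\sigma}g).$$
By Lemma 1.1(a), this is equivalent to
$$\lambda(1-J)\varphi+JM\varphi=J\ell^{-\sigma}g .$$
Substitute $\varphi=B\psi$ with $\psi\in X_\delta$. By Lemmas 2.4 and 2.5, the operator acting on $\psi$ is $\simeq\operatorname{Op}_\ell(a)$, where
$$a=\lambda(1-j)b_0+jb_1=\frac{1+\lambda p^\alpha}{(1+p^\nu)(1+p)^\sigma},\qquad a(\infty)=\lambda .$$

Lemma 1.2 now proves (i) in all four cases.

(ii) In view of (i), it remains to rule out unique solvability when $1+\lambda F(p_0)=0$ for some $p_0\in i\mathbb R$. Consider the Banach space
$$Z=\{\varphi\in X:\ I^\sigma\varphi\in\rho X,\ (1-P)\varphi\in\rho X\}$$
with its graph norm. By (2.4) and Lemma 2.3, every solution with $g\in\rho X$ lies in $Z$. Unique solvability is thus equivalent to invertibility of $I^\sigma+\lambda(1-P):Z\to\rho X$. This is an open condition on $\lambda$.

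The function $F$ is nonconstant and holomorphic in $\operatorname{Re}p>0$, and it is continuous at $p_0$. It therefore maps small open half-discs at $p_0$ onto open sets arbitrarily close to $-1/\lambda$. The curve $F(i\mathbb R)$ has area zero. Hence there are admissible $\lambda'\to\lambda$ to which (i) applies with $N(\lambda')\ge1$. Unique solvability fails at these $\lambda'$, and so it fails at $\lambda$. ∎

**Remark 2.3.** In case (B) with $\sigma>0$,
$$N(\lambda)=\#\{k\in\mathbb Z:\ |(2k+1)\pi-\arg\lambda|<\pi\alpha/2\}.$$
Unique solvability holds exactly for $|\arg\lambda|<\pi(1-\alpha/2)$. For the heat equation this sector is empty when $\beta\ge5/2$.

As an example of case (A), take $\nu=\frac12$, $\beta=\frac32$ and $\gamma\sim ct$. Then $F=c(p+\frac12)$, and unique solvability holds exactly for $|1+c\lambda|>1$.

## 3 The problem with a Caputo load in the spatial variable

### 3.1 Statement and reduction to an integral equation

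Replace the load in (2.1) by $\lambda\,{}^cD_x^\beta u|_{x=\gamma(t)}$, where $1\le\beta\le2$. We now require $u$ to be bounded and continuous on $\overline Q$, and $u_x,u_{xx}$ to be bounded and continuous in $Q$. The same is assumed of $u_0$. Put $g={}^cD_x^\beta u_0|_{x=\gamma(t)}$.

As in Lemma 2.1, $u=u_0-\lambda U$, where $U_x=P_xI^\nu\mu$ and $U_{xx}=-P_x\mu$. The problem is therefore equivalent to
$$\mu-\lambda K_\beta\mu=g,\qquad\mu\in X. \tag{3.1}$$
Here $K_1=-PI^\nu$, $K_2=P$, and
$$K_\beta\mu(t)=\frac1{\Gamma(2-\beta)}\int_0^{\gamma(t)}(\gamma(t)-x)^{1-\beta}P_x\mu(t)\,dx\qquad(1<\beta<2).$$
Unique solvability of (3.1) refers to all $g\in X$.

### 3.2 Solvability of the integral equation

**Theorem 3.1.** Let $\gamma$ be continuous, positive and nondecreasing on $(0,T]$.

(i) For $1\le\beta<2$, equation (3.1) is uniquely solvable for all $\lambda\in\mathbb C$, both in $X$ and in $C[0,T]$.

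(ii) For $\beta=2$, it is uniquely solvable for all $\lambda\in\mathbb C$ if and only if (2.6) holds with the integrand $s^{\nu-1}/\gamma(s)$.

(iii) Let $\beta=2$, and let $\gamma$ be of type (A) or (B) with $\alpha=\nu$. Then both assertions of Theorem 2.2 hold for (3.1) and every $\lambda\in\mathbb C$, with $1+\lambda F$ replaced by $1-\lambda(1-F)$. Here $F$ is taken from the column $\sigma=0$.

*Proof.* (i) In the norm $\sup e^{-kt}|\mu(t)|$ we have $\|K_1\|\le k^{-\nu}$. For $1<\beta<2$,
$$\|K_\beta\|\le C\sup_{y\le\gamma(T)}\int_0^y(y-x)^{1-\beta}e^{-xk^\nu}\,dx ,$$
which tends to zero as $k\to\infty$ by Hölder's inequality. Taking $k=1/t$ shows also that $K_\beta\mu(0+)=0$. The Neumann series gives (i).

(ii) The operator is $1-\lambda P$. The proof of Theorem 2.1 with $\sigma=0$ shows that the condition implies invertibility of $1-zP$ for all complex $z$. It also shows that invertibility for all $z>1$ implies the condition.

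(iii) The proof of Theorem 2.2 gives $P\simeq\operatorname{Op}_l(1-F)$, with $l=t$ or $l=\ell$. The symbol $1-\lambda(1-F)$ equals $1$ at infinity. So Lemma 1.2 and the openness argument in that proof apply to $1-\lambda P$ on $X$. ∎

## CONCLUSION

For a time load of order at least that of the equation, condition (2.6) characterizes the monotone curves for which the integral equation is uniquely solvable at every admissible $\lambda$. For curves $\gamma\sim ct^\omega$ the threshold is $\omega=\beta-\nu$. At and beyond it, the zeros of one explicit function decide unique solvability. When none of them lies on the imaginary axis, they also count the solutions of the homogeneous problem.

We have not determined the dimension of the null space when there are imaginary zeros. Spatial loads of order greater than two are not treated.
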